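# Nutrient withdrawal in a viscous Cahn–Hilliard–Keller–Segel model: loss of separation and the limits of the existence theory for optimal controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilardi, Signori and Sprekels studied a control problem for a two-dimensional viscous Cahn–Hilliard–Keller–Segel system with logarithmic potential and logistic source. They admit bounded controls of either sign, but such controls can make the state blow up. We ask how far the existence of optimal controls extends when one minimizes over the controls that have a regular state, assuming that there is at least one.

In every dimension $d\ge2$, the space-time $L^{(d+2)/2}$ norm of the nutrient bounds its supremum and keeps the tumor variable away from the pure phases. For growth laws that do not depend on the nutrient once it is sufficiently negative, we construct a continuous control under which the nutrient blows up at one point, while the tumor variable stays of class $C^2$ and touches a pure phase. The example shows that the exponent cannot be lowered and that the bound must be at least exponential.

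If the cost tracks the nutrient in $L^q$ of the space-time cylinder, but not at the final time, optimal controls exist for all data if and only if $q\ge(d+2)/2$. In particular, existence can fail for $q=2$, $d=3$. For the original two-dimensional problem with a nonzero cost, they exist for all data if and only if one of the two nutrient weights is positive.

**Keywords:** Cahn–Hilliard equation, Keller–Segel equation, optimal control, blow-up, separation property.

**AMS (MOS) Subject Classification:** 35B44, 35K55, 35Q92, 49J20.

## 1 Introduction

Fix $T>0$ and a bounded, connected, smooth domain $\Omega\subset\mathbb R^d$, $d\ge2$, with outward normal derivative $\partial_n$. Put $Q:=\Omega\times(0,T)$ and $\Sigma:=\partial\Omega\times(0,T)$. This paper concerns the state system

$$\partial_t\varphi-\Delta\mu+m\varphi=\gamma(\varphi,\sigma)\quad\text{in }Q,\tag{1.1}$$
$$\tau\partial_t\varphi-\Delta\varphi+F'(\varphi)-\sigma=\mu\quad\text{in }Q,\tag{1.2}$$
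$$\partial_t\sigma-\Delta\sigma+\operatorname{div}(\sigma\nabla\varphi)=\sigma-\sigma^2+u\quad\text{in }Q,\tag{1.3}$$
$$\partial_n\varphi=\partial_n\mu=\partial_n\sigma=0\ \text{ on }\Sigma,\qquad \varphi(0)=\varphi_0,\quad\sigma(0)=\sigma_0.\tag{1.4}$$

The values $\varphi=1$ and $\varphi=-1$ represent tumor and healthy tissue, $\mu$ is the chemical potential, and $\sigma$ is a nutrient. The function $\gamma$ is a growth law and $F$ is the logarithmic potential. The control $u$ supplies nutrient where it is positive and withdraws it where it is negative.

The model without viscosity or control was analyzed by Rocca, Schimperna and Signori [11]. Later work treats the coupling with a fluid [5], the global attractor [12], and weak-strong uniqueness [7]. In these papers the nutrient is nonnegative.

Gilardi, Signori and Sprekels [4] considered (1.1)–(1.4) for $d=2$. Under box constraints on $u$, they minimized the case $q=2$ of the cost

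$$\begin{aligned}\mathcal J(u):={}&\frac{\alpha_1}2\int_Q|\varphi-\phi^Q|^2+\frac{\alpha_2}2\int_\Omega|\varphi(T)-\phi^\Omega|^2\\&+\frac{\alpha_3}q\int_Q|\sigma-\varsigma^Q|^q+\frac{\alpha_4}2\int_\Omega|\sigma(T)-\varsigma^\Omega|^2+\frac{\alpha_5}2\int_Q|u|^2 .\end{aligned}\tag{1.5}$$

They state that every bounded control has a bounded state with $\sigma\ge0$ and $\|\varphi\|_\infty<1$. From this they deduce that an optimal control exists for all nonnegative weights.

The first statement needs a sign condition. Let $y$ be the mean value of $\frac12-\sigma$, and suppose that $u\le-\frac14-\pi^2/T^2$. Then (1.3) and Jensen's inequality give $y'\ge y^2+\pi^2/T^2$. Thus $\arctan(Ty/\pi)$ increases by at least $\pi$ on $[0,T]$, which is impossible whatever the initial data. The theory of [4] is correct for nonnegative controls, and the subsequent paper [2] imposes this restriction on a related model.

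With controls of either sign, the cost must be minimized over those controls that have a regular state. This set need not be closed, so the existence of a minimizer depends on the cost. Put

$$q_*:=\frac{d+2}2 .$$

For weights that are not all zero, and provided that some admissible control has a regular state, we prove the following.

| Dimension | An optimal control exists for all data if | There are data without an optimal control |
|---|---|---|
| $d=2$ | $\alpha_4>0$, or $\alpha_3>0$ and $q\ge2$ | in all other cases |
| $d=3,4$ | $\alpha_3>0$ and $q\ge q_*$ | in all other cases with $\alpha_4=0$ |
| $d\ge5$ | $\alpha_3>0$ and $q\ge q_*$ | in all other cases |

The setting $d=q=2$ of [4] therefore lies exactly on the threshold. We leave open the remaining cases with $d\in\{3,4\}$ and $\alpha_4>0$. Our examples involve negative nutrient values. They delimit the mathematical theory and say nothing against existence for nonnegative controls.

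The closest earlier results concern explosive semilinear equations. Their control goes back to Lions [8]. Amann and Quittner [1] proved the existence of regular optimal pairs under essentially optimal growth conditions, and the idea of taking a singular solution as the target comes from that literature. Putting the norm from a regularity criterion into the cost was used for chemotaxis in [6].

The main difficulty here is to construct the singular solution. Without chemotaxis and with $u=-\frac14$, the function $w=\frac12-\sigma$ solves $\partial_tw-\Delta w=w^2$. The chemotactic term scales like $w^2$, however, and it has to be absorbed by a bounded control. The logarithmic potential makes this possible: we arrange that $1+\varphi$ is comparable to $e^{-w}$, so that the chemotactic term vanishes to infinite order at the singularity.

## 2 Statement of the problem and results

We write $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $W:=\{v\in H^2(\Omega):\partial_nv=0\}$ and $Q_t:=\Omega\times(0,t)$. The norm of $H$ is $\|\cdot\|$, that of $L^s$ is $\|\cdot\|_s$, and $v_\Omega$ is the mean value of $v$. The space $W^{2,1}_s(Q_t)$ consists of the functions with two space derivatives and one time derivative in $L^s(Q_t)$.

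The structural assumptions are those of [4]:

$$\tau,m>0;\qquad \gamma\in C^2(\mathbb R^2)\cap W^{2,\infty}(\mathbb R^2),\quad \sup|\gamma|<m;\tag{2.1}$$
$$F'(s)=\beta(s)-2c_0s,\qquad \beta(s):=\ln\frac{1+s}{1-s},\qquad c_0>1 .\tag{2.2}$$

For the initial data we assume that

$$\varphi_0\in W\cap\bigcap_{s<\infty}W^{2,s}(\Omega),\quad\|\varphi_0\|_\infty<1,\qquad 0\le\sigma_0\in V\cap L^\infty(\Omega).\tag{2.3}$$

This includes the data of [4]. Conditions (2.1)–(2.3) are in force throughout.

A *regular solution on $[0,t]$* is a triplet that solves (1.1)–(1.4) almost everywhere up to time $t$ and satisfies

$$\varphi\in\bigcap_{s<\infty}W^{2,1}_s(Q_t),\quad\|\varphi\|_{L^\infty(Q_t)}<1,\quad\mu\in L^2(0,t;W),\quad\sigma\in W^{2,1}_2(Q_t)\cap L^\infty(Q_t).$$

By maximal regularity in (1.2), the solutions considered in [4] are regular. We call $u\in L^\infty(Q)$ *feasible* if it has a regular solution on $[0,T]$.

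**Theorem 2.1.** *Let $\|u\|_\infty\le M$.*

*(i) For $t\le T$ there is at most one regular solution on $[0,t]$. It satisfies*

$$\|\sigma\|_{L^\infty(Q_t)}+\|\beta(\varphi)\|_{L^\infty(Q_t)}\le K\exp\Big(K\int_{Q_t}|\sigma|^{q_*}\Big),\tag{2.4}$$

*where $K$ depends only on the structure, $\Omega$, $T$, the initial data and $M$.*

*(ii) If $u$ is not feasible, there is $T_*\in(0,T]$ such that a regular solution exists on $[0,t]$ for every $t<T_*$, and $\int_{Q_{T_*}}|\sigma|^{q_*}=\infty$.*

*(iii) If $d=2$, then $\sigma_\Omega(t)\to-\infty$ as $t\nearrow T_*$ in case (ii), and every nonnegative control is feasible.*

For the example we assume that, for some $L>0$,

$$\gamma(\varphi,\sigma)=\gamma(\varphi,-L)\quad\text{whenever }\sigma\le-L .\tag{2.5}$$

This does not restrict the growth law in the physical range $\sigma\ge0$.

**Theorem 2.2.** *Assume (2.5), let $\varphi_0$ and $\sigma_0$ be constants, and let $x_0\in\Omega$. There are controls $\hat u\in C(\overline Q)$ and $u^\varepsilon\in C(\overline Q)$, for small $\varepsilon>0$, with the following properties.*

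*(i) The solution $(\hat\varphi,\hat\mu,\hat\sigma)$ for $\hat u$ is regular on $[0,t]$ for every $t<T$. Moreover, $\hat\varphi,\hat\mu\in C^2(\overline Q)$ and*

$$\hat\varphi(x_0,T)=-1,\qquad\hat\sigma(x,t)\to-\infty\quad\text{as }(x,t)\to(x_0,T).$$

*In the rest of $\overline Q$, $|\hat\varphi|<1$ and $\hat\sigma$ is of class $C^2$.*

*(ii) Each $u^\varepsilon$ is feasible. As $\varepsilon\searrow0$, we have $u^\varepsilon\to\hat u$ uniformly, $\varphi^\varepsilon\to\hat\varphi$ in $C^2(\overline Q)$, and $\sigma^\varepsilon\to\hat\sigma$ in $L^q(Q)$ for every $q<q_*$. If $d\ge5$, then also $\sigma^\varepsilon(T)\to\hat\sigma(T)$ in $H$.*

*(iii) With $C$ independent of $\varepsilon$,*

$$\|\sigma^\varepsilon\|_{L^{q_*}(Q)}\le C\ln\frac1\varepsilon,\qquad\|\sigma^\varepsilon\|_\infty\ge\frac1\varepsilon-1,\qquad1-\|\varphi^\varepsilon\|_\infty\le Ce^{-1/\varepsilon}.$$

By (ii), no $L^q(Q)$ norm with $q<q_*$ controls either term on the left of (2.4). By (iii), any bound for $\|\sigma\|_\infty$ in terms of $N=\|\sigma\|_{L^{q_*}(Q)}$ grows at least exponentially, and the distance from the pure phases can be doubly exponentially small in $N$. We do not claim that the power $N^{q_*}$ in (2.4) is optimal.

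For the control problem, let $1\le q<\infty$, let $\alpha_1,\dots,\alpha_5\ge0$ be not all zero, and let

$$\phi^Q\in L^2(Q),\qquad\varsigma^Q\in L^q(Q),\qquad\phi^\Omega,\varsigma^\Omega\in H .$$

Given $u_{\min}\le u_{\max}$ in $L^\infty(Q)$, put $\mathcal U_{ad}:=\{u:u_{\min}\le u\le u_{\max}\}$. The problem is:

$$\text{minimize }\mathcal J(u)\text{ over all feasible }u\in\mathcal U_{ad}.\tag{P}$$

Theorems 2.1 and 2.2 are proved in Section 3. Section 4 establishes the table of the Introduction and gives a further example in which all data are constant.

We use maximal $L^s$ regularity for the Neumann heat equation. We also use the standard semigroup estimates, valid for $0<t\le T$ and $2\le s\le\infty$,

$$\|e^{t\Delta}f\|_\infty+t^{1/2}\|\nabla e^{t\Delta}f\|_\infty\le c\,t^{-\frac d{2s}}\|f\|_s,\qquad\|e^{t\Delta}\operatorname{div}\mathbf f\|_\infty\le c\,t^{-\frac12-\frac d{2s}}\|\mathbf f\|_s.\tag{2.6}$$

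Here div is the adjoint of $-\nabla$. The letter $c$ denotes positive constants that may change from line to line and are independent of $t$, $\varepsilon$ and the individual control. A subscript indicates an additional dependence.

## 3 The state system

### 3.1 A priori estimates

Let $R:=(I-\tau\Delta)^{-1}=\int_0^\infty e^{-t}e^{\tau t\Delta}\,dt$, with Neumann conditions. Its kernel $G$ is symmetric and satisfies $\int_\Omega G(x,y)\,dy=1$. Since the Neumann heat kernel is positive, $G\ge G_0$ for a constant $G_0>0$.

Equations (1.1) and (1.2) are equivalent to

$$\mu=\varphi/\tau+R\big[F'(\varphi)-\sigma-\varphi/\tau+\tau(\gamma(\varphi,\sigma)-m\varphi)\big],\tag{3.1}$$
$$\tau\partial_t\varphi-\Delta\varphi+(I-R)\beta(\varphi)=g,\tag{3.2}$$

where

$$g:=(I-R)\big(\sigma+(2c_0+1/\tau)\varphi\big)+\tau R\big(\gamma(\varphi,\sigma)-m\varphi\big).$$

Treating the viscous equation as a nonlocal equation of second order is a classical route to separation; see [9]. We need estimates that are linear in $\sigma$.

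**Lemma 3.1.** *Every regular solution on $[0,t]$ satisfies, with constants independent of $u$ and $M$,*

$$\|\beta(\varphi)\|_{L^s(Q_t)}\le c\,(1+\|\sigma\|_{L^s(Q_t)}),\qquad2\le s\le\infty,\tag{3.3}$$
$$\|\varphi\|_{W^{2,1}_s(Q_t)}\le c_s(1+\|\sigma\|_{L^s(Q_t)}),\qquad2\le s<\infty,\tag{3.4}$$
$$\|\nabla\varphi\|_{L^\infty(Q_t)}\le c_s(1+\|\sigma\|_{L^s(Q_t)}),\qquad d+2<s\le\infty.\tag{3.5}$$

*Proof.* Fix $\delta\in(0,\frac12)$ such that

$$\max\{\|\varphi_0\|_\infty,\ \sup|\gamma|/m\}\le1-2\delta.\tag{3.6}$$

Averaging (1.1) gives $|\varphi_\Omega|\le1-2\delta$. By Chebyshev's inequality for $1+\varphi$, the set $E:=\{\varphi\le1-\delta\}$ has measure at least $\delta|\Omega|/2$ at each time.

Let $\xi:=\beta(\varphi)$, $\xi_+:=(\xi-\beta(1-\delta))^+$ and $h:=\xi_+^{s-1}$, with $s<\infty$. Then

$$\int_\Omega h\,(I-R)\xi=\frac12\iint G(x,y)\big(h(x)-h(y)\big)\big(\xi(x)-\xi(y)\big)\,dx\,dy\ge\frac{G_0\delta|\Omega|}2\int_\Omega\xi_+^s .$$

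Indeed, the integrand is nonnegative, and we have kept only the pairs with exactly one point in $E$.

Test (3.2) by $h$ and integrate in time. The first two terms give nonnegative contributions, because $h$ is a nonnegative nondecreasing function of $\varphi$ that vanishes for $\varphi\le1-\delta$, and $\varphi_0\le1-\delta$. Hence

$$\|\xi_+\|_{L^s(Q_t)}\le c\|g\|_{L^s(Q_t)}\le c(1+\|\sigma\|_{L^s(Q_t)}),$$

with $c$ independent of $s$. The same argument applies to $-\varphi$. This proves (3.3), where the case $s=\infty$ follows by letting $s\to\infty$.

Maximal regularity in (3.2) gives (3.4), and the parabolic Sobolev embedding gives (3.5). The constants do not depend on $t$, since the right-hand side of the heat equation can be extended by zero to $(0,T)$. ∎

*Proof of (2.4).* Put $P:=1+|\sigma|+|\nabla\varphi|^2$. The Gagliardo–Nirenberg inequality $\|\nabla\varphi\|_{2q_*}^2\le c\|\varphi\|_\infty\|\varphi\|_{W^{2,q_*}(\Omega)}$ and (3.4) yield

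$$\int_{Q_t}P^{q_*}\le c+c\int_{Q_t}|\sigma|^{q_*}.\tag{3.7}$$

Fix $s:=2d+6$, test (1.3) by $|\sigma|^{s-2}\sigma$, and set $y:=|\sigma|^{s/2}$. The Young, Hölder and Gagliardo–Nirenberg inequalities give

$$\frac d{dt}\|y\|^2+\|y\|_V^2\le c\int_\Omega Py^2+c\le c\|P\|_{q_*}\|y\|^{2/q_*}\|y\|_V^{2-2/q_*}+c .$$

Consequently $\frac d{dt}\|y\|^2\le c\|P\|_{q_*}^{q_*}\|y\|^2+c$.

By Gronwall's lemma and (3.7), the norm of $\sigma$ in $L^\infty(0,t;L^s(\Omega))$ has a bound of the form (2.4). By (3.5), so does $\|\nabla\varphi\|_{L^\infty(Q_t)}$. Now use

$$\sigma(t)=e^{t\Delta}\sigma_0+\int_0^te^{(t-t')\Delta}\big(-\operatorname{div}(\sigma\nabla\varphi)+\sigma-\sigma^2+u\big)\,dt'.\tag{3.8}$$

Applying (2.6) with exponent $s$ to the flux and with exponent $s/2$ to the source bounds $\|\sigma\|_{L^\infty(Q_t)}$. Finally, apply (3.3) with $s=\infty$. ∎

### 3.2 Uniqueness, continuous dependence and existence

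**Lemma 3.2.** *Consider regular solutions on $[0,t]$ for controls $u_1,u_2$, with the same initial data and with $|\sigma_i|\le A$, where $A\ge1$. Then*

$$\|\sigma_1-\sigma_2\|_{L^\infty(0,t;H)}+\|\varphi_1-\varphi_2\|_{L^\infty(0,t;H)}\le c_A\|u_1-u_2\|_{L^1(0,t;H)},$$

*where $c_A$ does not depend on $M$.*

*Proof.* By Lemma 3.1, $\beta(\varphi_i)$ and $\nabla\varphi_i$ are bounded by $c_A$. Test the differences of (3.2) and of (1.3) by $\psi:=\varphi_1-\varphi_2$ and $\zeta:=\sigma_1-\sigma_2$, respectively. After absorbing $\nabla\zeta$, we get

$$\frac\tau2\frac d{dt}\|\psi\|^2+\|\nabla\psi\|^2\le c_A(\|\psi\|^2+\|\zeta\|^2),$$
$$\frac12\frac d{dt}\|\zeta\|^2\le A^2\|\nabla\psi\|^2+c_A\|\zeta\|^2+\|u_1-u_2\|\,\|\zeta\| .$$

Thus $Y:=\tau A^2\|\psi\|^2+\|\zeta\|^2$ satisfies $Y'\le c_AY+2\|u_1-u_2\|Y^{1/2}$, and the claim follows. ∎

*End of the proof of Theorem 2.1.* Uniqueness follows from Lemma 3.2 and (3.1).

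For local existence, take (3.8) together with the Duhamel formula for (3.2). Work in the ball of radius $(1-\|\varphi_0\|_\infty)/2$ about $(e^{t\Delta/\tau}\varphi_0,e^{t\Delta}\sigma_0)$, with the supremum norm of $(\varphi,\nabla\varphi,\sigma)$. All nonlinearities are bounded and Lipschitz there. By (2.6), the Duhamel map is a contraction of this ball for a short time.

Maximal regularity gives $\varphi\in W_s^{2,1}$ for all finite $s$. Linear theory gives first $\sigma\in L^2(V)$, then $\operatorname{div}(\sigma\nabla\varphi)\in L^2$, and hence $\sigma\in W^{2,1}_2$.

This construction can be restarted at any time. The length of the step depends only on $M$ and on bounds for $\|\sigma\|_\infty$, for $\|\beta(\varphi)\|_\infty$, and for $\varphi$ in the trace space $W^{2-2/s,s}(\Omega)$, with a fixed $s>d+2$. These quantities are controlled by (2.4) and (3.4), which proves (ii).

Integrating (1.3) and using $\sigma\le(1+\sigma^2)/2$, we obtain

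$$\frac12\int_{Q_t}\sigma^2\le c-\int_\Omega\sigma(t).\tag{3.9}$$

For $d=2$ we have $q_*=2$, and the first assertion of (iii) follows. If $u\ge0$, testing (1.3) by $-\sigma^-$ and applying Gronwall's lemma gives $\sigma\ge0$. This excludes case (ii). ∎

### 3.3 A singular solution

We begin with known facts about the scalar equation. The logarithmic estimate below is obtained by the method of Friedman and McLeod [3], as refined by Souplet [13]. We include its short proof. For $t\le0$, put $\rho(x,t):=(|x|^2+|t|)^{1/2}$.

**Lemma 3.3.** *There are a cylinder $\mathcal C=\overline{B_{r_0}}\times[-r_0^2,0]$, with $r_0<\frac14$, and a smooth function $w\ge e$ on $\mathcal C\setminus\{(0,0)\}$, radial in $x$, such that $\partial_tw-\Delta w=w^2$ and*

$$w(0,t)\ge\frac1{|t|},\qquad w\ge\frac1{c\rho^2},\qquad|t|\,w\le c,\qquad|x|^2w\le c\ln w.\tag{3.10}$$

*Each derivative of $w$ is bounded by a constant times a negative power of $\rho$.*

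*Proof.* Solve the equation in the unit ball with zero boundary values and initial datum $A(1-|x|^2)^2$. For large $A$, this datum is a radially decreasing subsolution, and the solution blows up in finite time. Shift the blow-up time to $0$. For such data, $w$ is nondecreasing in time, is radially decreasing, blows up only at the origin, and satisfies $|t|w\le c$; see [3] or [10, Sections 23–24].

Comparison with $y'=y^2$ gives $w(0,t)\ge1/|t|$. Interior estimates give $|\nabla w|\le c|t|^{-3/2}$ near the singularity. Hence $w\ge1/(2|t|)$ for $|x|^2\le\eta|t|$, with some $\eta\in(0,1)$. For small $\rho$, monotonicity in time then gives

$$w(x,t)\ge w(x,-\rho^2/\eta)\ge\eta/(2\rho^2).$$

Choose $r_0$ so small that this holds in $\mathcal C$ and that $w\ge e$ there.

The function $\Theta(w):=w^2/\ln w$ is convex for $w>1$. For $x_1>0$, the function $Z:=\partial_1w+\nu x_1\Theta(w)$ therefore satisfies

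$$\partial_tZ-\Delta Z\le(2w-2\nu\Theta')Z-\nu x_1\big(2w\Theta-w^2\Theta'-2\nu\Theta\Theta'\big).$$

The last bracket is at least $(1-4\nu)w^3/\ln^2w$.

In the half of the unit ball where $x_1>0$, the function $-\partial_1w$ is a nonnegative, nonzero supersolution of the heat equation. Comparison with a caloric function, Hopf's lemma and radial symmetry give $-\partial_1w\ge x_1/c$ in $\mathcal C\cap\{x_1>0\}$. For small $\nu\in(0,\frac14)$, it follows that $Z\le0$ on the parabolic boundary of this set, and hence inside it.

This says that the radial derivative of $(1+\ln w)/w$ is at least $\nu|x|$. Integration gives the last inequality in (3.10).

In particular $\rho^2w\le c\ln w$, so that

$$w\le c_\kappa\,\rho^{-2-\kappa}\quad\text{for every }\kappa>0.\tag{3.11}$$

Rescaling on backward parabolic cylinders of radius $\rho^2$ and using interior regularity, we get $|\partial_t^j\nabla^iw|\le c_{ij}\,\rho^{-4-4j-2i}$. These bounds also extend $w$ smoothly to $t=0$, $x\ne0$. ∎

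By the lemma, $e^{-w}$ extends smoothly to $\mathcal C$, and each of its derivatives is $O(\rho^N)$ for every $N$.

*Proof of Theorem 2.2.* We may take $x_0=0$. We prescribe $\varphi$ and then obtain $\mu$, $\sigma$ and $u$ from (1.1), (1.2) and (1.3), in this order. Put $k(s):=ms-\gamma(s,-L)$, and let $\delta$ be as in (3.6).

**Step 1: a homogeneous background.** Choose a smooth function $\sigma^h(t)$ with $\sigma^h(0)=\sigma_0$ and $\sigma^h=-L-1$ for $t\ge T/4$. Let

$$b'+mb=\gamma(b,\sigma^h),\qquad b(0)=\varphi_0 .$$

Then $b\in C^3([0,T])$, $|b|\le1-2\delta$, and $b'+k(b)=0$ for $t\ge T/4$.

Let $\Lambda$ be a large constant, to be fixed in Step 3. Modify $\sigma^h$ after time $T/4$, keeping it of class $C^2$ and at most $-L-1$, so that

$$\sigma^h=\tau b'+F'(b)-\Lambda\quad\text{for }t\ge T/2 .$$

By (2.5), this does not change $b$. We have obtained a spatially constant solution with a continuous control, and its chemical potential equals $\Lambda$ for $t\ge T/2$.

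Let $\ell:=\min\{r_0^2/3,T/4\}$ and $t_0:=T-2\ell$. All the solutions below coincide with this one on $[0,t_0]$.

**Step 2: the phase variable.** Let $\chi_0(x,t)$ be a smooth, compactly supported cutoff that is radial in $x$ and equals $1$ near $(0,0)$. On $\mathcal C$, define

$$v:=\exp\big(-w+p(x)\,\chi_0(x/\eta,t/\eta)\big),\qquad p(x):=\Lambda+\ln2-2c_0+\frac12+\frac{k(-1)}{2d}|x|^2 .$$

For fixed $\Lambda$, we have $v\to e^{-w}$ in $C^2(\mathcal C)$ as $\eta\to0$, since $e^{-w}$ vanishes to infinite order at the origin. We choose $\eta=\eta(\Lambda)$ such that $\|v-e^{-w}\|_{C^2}\le\frac12$. Then $0<v<1$ away from the origin, $v(0,0)=0$, and $\|v\|_{C^2}$ is bounded independently of $\Lambda$.

Fix $r_1$ with $\overline{B_{2r_1}}\subset\Omega$, and let $r<\min\{r_0,r_1\}$. Choose smooth functions with values in $[0,1]$ as follows:

- $\chi_1\not\equiv0$ is radial and supported in $\{r_1<|x|<2r_1\}$;
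- $\chi$ is radial, supported in $B_r$, and equal to $1$ on $B_{r/2}$;
- $\vartheta(t)$ vanishes near $t_0$ and equals $1$ for $t\ge T-\ell$.

For $0\le\varepsilon\le\ell/2$ and $t_0\le t\le T$, set

$$\varphi^\varepsilon:=b(t)+\vartheta(t)\chi(x)\big(-1+v(x,t-T-\varepsilon)-b(t)\big)+a^\varepsilon(t)\chi_1(x).\tag{3.12}$$

The coefficient $a^\varepsilon$ restores the mass balance. It is determined by

$$\int_\Omega(\varphi^\varepsilon(t)-b(t))+\int_{t_0}^t\!\int_\Omega\big(k(\varphi^\varepsilon)-k(b)\big)=0.\tag{3.13}$$

This is a scalar Volterra equation with a globally Lipschitz $C^2$ nonlinearity. Its solution vanishes near $t_0$, belongs to $C^3$, and depends continuously on $\varepsilon$ in $C^3$.

Since $0\le v\le1$, Gronwall's lemma gives $|a^\varepsilon|\le cr^d$, with $c$ independent of $r$ and $\Lambda$. Fix $r$ so small that $|a^\varepsilon|\le\delta$. On $B_r$, (3.12) is a convex combination of $b$ and $-1+v$. Hence

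$$-1<\varphi^\varepsilon\le1-\delta,$$

with one exception: for $\varepsilon=0$, the value at $(0,T)$ is $-1$. Moreover, $\partial_t\varphi^\varepsilon$ and $\Delta\varphi^\varepsilon$ are bounded independently of $\varepsilon$ and $\Lambda$.

**Step 3: the other variables.** For radial $f$, define

$$\mathcal If(x):=\int_0^{|x|}s^{1-d}\int_0^s\lambda^{d-1}f(\lambda)\,d\lambda\,ds=|x|^2\int_0^1\!\!\int_0^1s\lambda^{d-1}f(s\lambda x)\,d\lambda\,ds.\tag{3.14}$$

Then $\Delta\mathcal If=f$. The second formula shows that $\mathcal I$ preserves $C^2$ regularity in $(x,t)$.

The function $f^\varepsilon:=\partial_t\varphi^\varepsilon+k(\varphi^\varepsilon)$ is radial, of class $C^2$, and supported in $B_{2r_1}$. We extend it by zero. Its integral vanishes by (3.13), so $\mathcal If^\varepsilon$ is constant in $x$ outside $B_{2r_1}$. Put

$$\mu^\varepsilon:=\Lambda+\mathcal If^\varepsilon,\qquad\sigma^\varepsilon:=\tau\partial_t\varphi^\varepsilon-\Delta\varphi^\varepsilon+F'(\varphi^\varepsilon)-\mu^\varepsilon,$$

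and define $u^\varepsilon$ by (1.3).

Since $F'$ is bounded above on $(-1,1-\delta]$, we have $\sigma^\varepsilon\le c-\Lambda$ with $c$ independent of $\Lambda$. We now fix $\Lambda$ so large that

$$\sigma^\varepsilon\le-L-1\quad\text{for }t\ge t_0.\tag{3.15}$$

By (2.5), equation (1.1) then reads $\Delta\mu^\varepsilon=f^\varepsilon$, which holds. The boundary conditions hold because all variables are spatially constant near $\partial\Omega$. Near $t_0$, the solution agrees with that of Step 1.

Thus $u^\varepsilon$ is continuous and feasible for $\varepsilon>0$. We denote the functions with $\varepsilon=0$ by hats.

**Step 4: the control at the singular point.** In this step, $v$, $w$ and $\rho$ are evaluated at $(x,t-T)$. Call a $C^2$ function *flat* if its derivatives of order at most two are $O(\rho^N)$ for every $N$. All derivatives of $v$ are flat, and so are $k(-1+v)-k(-1)$ and $\ln(2-v)-\ln2$. By (3.14), $\mathcal I$ preserves flatness.

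Near $(0,T)$ we have $\hat\varphi=-1+v$ and $\ln v=-w+p$. Up to flat terms, therefore,

$$F'(\hat\varphi)=-w+p-\ln2+2c_0,\qquad\hat\mu=\Lambda+\frac{k(-1)}{2d}|x|^2 .$$

The choice of $p$ gives

$$\hat\sigma=\tfrac12-w+\omega,\qquad\omega\text{ flat}.\tag{3.16}$$

Inserting this into (1.3) and using $\partial_tw-\Delta w=w^2$, we find

$$\hat u=-\tfrac14+\partial_t\omega-\Delta\omega-2w\omega+\omega^2+\operatorname{div}(\hat\sigma\nabla v).$$

The functions $w$ and $\nabla w$ grow at most like powers of $1/\rho$. Hence $\hat u\to-\frac14$ at $(0,T)$, and $\hat u\in C(\overline Q)$. Together with (3.10) and (3.16), this proves (i).

**Step 5: convergence and the lower bounds.** Let $\mathcal N:=B_{r/2}\times(T-\ell/2,T]$. The value $\mathcal If(x)$ depends only on the values of $f$ on the segment $[0,x]$. Therefore

$$(\varphi^\varepsilon,\sigma^\varepsilon,u^\varepsilon)(x,t)=(\hat\varphi,\hat\sigma,\hat u)(x,t-\varepsilon)\quad\text{in }\mathcal N.\tag{3.17}$$

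By (3.12), the functions $\varphi^\varepsilon$, $\partial_t\varphi^\varepsilon$ and $\Delta\varphi^\varepsilon$ converge in $C^2(\overline Q)$. It follows that $\sigma^\varepsilon\to\hat\sigma$ in $C^2$ on compact sets that do not contain $(0,T)$. Combined with (3.17) and the uniform continuity of $\hat u$, this gives $u^\varepsilon\to\hat u$ uniformly.

By (3.10), (3.11), (3.16) and (3.17),

$$|\sigma^\varepsilon|\le\frac c{T-t},\qquad|\sigma^\varepsilon|\le c_\kappa\big(|x|^2+T-t\big)^{-1-\kappa/2}.\tag{3.18}$$

If $q<q_*$ and $\kappa$ is small, the second majorant belongs to $L^q(Q)$. If $d\ge5$, its value at $t=T$ belongs to $H$. Dominated convergence proves (ii).

Finally, (3.10) gives $w\le c\min\{|t|^{-1},\,|x|^{-2}\ln(1/|t|)\}$. Splitting the integral at $|x|^2=|t|\ln(1/|t|)$, we obtain

$$\int_{B_{r_0}}w(x,t)^{q_*}\,dx\le\frac c{|t|}\Big(\ln\frac1{|t|}\Big)^{d/2}.$$

Integrating over $|t|\ge\varepsilon$ and using (3.17) yields $\int_Q|\sigma^\varepsilon|^{q_*}\le c\,(\ln(1/\varepsilon))^{q_*}$. The other two inequalities in (iii) follow by evaluating (3.17) at $(0,T)$, because $w(0,-\varepsilon)\ge1/\varepsilon$. ∎

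## 4 The control problem

### 4.1 Existence of an optimal control

**Theorem 4.1.** *Suppose that $\mathcal U_{ad}$ contains a feasible control. Assume either that $\alpha_3>0$ and $q\ge q_*$, or that $d=2$ and $\alpha_4>0$. Then (P) has a solution.*

*Proof.* Let $(u_n)$ be a minimizing sequence of feasible controls. The states $\sigma_n$ are bounded in $L^{q_*}(Q)$. In the first case this is immediate, and in the second it follows from (3.9) with $t=T$.

By (2.4), $\sigma_n$ and $\beta(\varphi_n)$ are uniformly bounded. Lemma 3.1 bounds $\varphi_n$ in every $W^{2,1}_s(Q)$, and (3.1) bounds $\mu_n$ in $L^2(0,T;W)$. Testing (1.3) by $\sigma_n$ and then using maximal regularity bounds $\sigma_n$ in $W^{2,1}_2(Q)$.

Along a subsequence, the states converge weakly in these spaces, and $u_n\to u^*\in\mathcal U_{ad}$ weakly star. Moreover, $\varphi_n$ and $\nabla\varphi_n$ converge uniformly, and $\sigma_n$ converges in $C([0,T];H)$ and in every $L^s(Q)$ with $s<\infty$. The limit is a regular solution for $u^*$. The four tracking terms converge, and the last term of (1.5) is weakly lower semicontinuous. Thus $u^*$ is optimal. ∎

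For $d=2$, a feasible admissible control exists whenever $u_{\max}\ge0$, by Theorem 2.1(iii).

### 4.2 Nonexistence below the threshold

**Theorem 4.2.** *Assume (2.5), and let $\varphi_0,\sigma_0$ be constants. Suppose that*

$$\big(\alpha_3=0\ \text{ or }\ q<q_*\big)\qquad\text{and}\qquad\big(\alpha_4=0\ \text{ or }\ d\ge5\big).$$

*Then there are targets and bounds $u_{\min}<u_{\max}$ such that $\mathcal U_{ad}$ contains feasible controls, but (P) has no solution. The tumor targets are of class $C^2$. If $\alpha_5=0$, the bounds can be taken constant.*

*Proof.* We use the solutions constructed in Section 3.3. Any target whose weight vanishes is taken to be zero.

**The case $\alpha_5=0$.** Let $u_{\max}=-u_{\min}=\|\hat u\|_\infty+1$, and take the targets $\hat\varphi$, $\hat\varphi(T)$, $\hat\sigma$ and $\hat\sigma(T)$. By Theorem 2.2(ii), $u^\varepsilon$ is admissible for small $\varepsilon$ and $\mathcal J(u^\varepsilon)\to0$.

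A feasible control of zero cost would match at least one of these targets exactly. This is impossible, since the first two reach $-1$ and the last two are unbounded.

**The case $\alpha_5>0$.** We modify $\hat u$ so that it becomes the element of least norm of a box, while remaining a limit of feasible controls in that box.

Let $j=0$ on $(0,t_0)$ and $|j|=1$ on $(t_0,T)$, and put $S(t):=\int_0^tj$. For any $\eta_1>0$ we can arrange that

$$|S(t)|\le\eta_1(T-t)^2.$$

To do so, partition $(t_0,T)$ into sufficiently short intervals accumulating only at $T$. Let $j=1$ on the first half of each interval and $j=-1$ on the second half.

Suppose that $|AS|\le1$. By (2.5) and (3.15), the triplet $(\varphi^\varepsilon,\mu^\varepsilon-AS,\sigma^\varepsilon+AS)$ solves the state system with the control

$$U^{\varepsilon,A}:=u^\varepsilon+Aj+AS\big(\Delta\varphi^\varepsilon+2\sigma^\varepsilon-1+AS\big).$$

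For $\varepsilon>0$, this control is feasible.

Put $A_0:=2\|\hat u\|_\infty+1$. By (3.18), we can choose $\eta_1$ such that, for all $\varepsilon\ge0$ and $0\le A\le A_0+1$,

$$|AS|\le1,\qquad\tfrac12\le j\,\partial_AU^{\varepsilon,A}\le\tfrac32\quad\text{for }t>t_0.\tag{4.1}$$

Then $\hat U:=U^{0,A_0}$ is bounded, and $j\hat U>0$ for $t>t_0$. By uniqueness, $\hat U$ is not feasible, because $\hat\sigma+A_0S$ is unbounded. Define

$$[u_{\min},u_{\max}]:=\begin{cases}[\hat U,\hat U+1]&\text{where }\hat U\ge0,\\ [\hat U-1,\hat U]&\text{where }\hat U<0.\end{cases}$$

The function $\hat U$ is the unique element of least $L^2$ norm in $\mathcal U_{ad}$. Hence

$$\mathcal J(u)>\frac{\alpha_5}2\int_Q|\hat U|^2\quad\text{for every feasible }u\in\mathcal U_{ad}.\tag{4.2}$$

The product $S(\sigma^\varepsilon-\hat\sigma)$ is bounded by $c(T-t)$ and tends to zero uniformly on $\overline{Q_t}$ for each $t<T$. It therefore tends to zero uniformly on $Q$. Consequently,

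$$e_\varepsilon:=\|U^{\varepsilon,A_0}-\hat U\|_\infty\to0 .$$

Let $U_\varepsilon:=U^{\varepsilon,A_0+2e_\varepsilon}$. This control equals $\hat U$ for $t<t_0$, and (4.1) gives

$$0\le j\,(U_\varepsilon-\hat U)\le4e_\varepsilon\quad\text{for }t>t_0 .$$

So $U_\varepsilon$ is admissible and feasible for small $\varepsilon>0$.

Take the targets $\hat\varphi$, $\hat\varphi(T)$, $\hat\sigma+A_0S$ and $\hat\sigma(T)$. By Theorem 2.2(ii), $\mathcal J(U_\varepsilon)$ tends to the right-hand side of (4.2). This value is therefore the infimum, and it is not attained. ∎

Theorems 4.1 and 4.2 prove the table in the Introduction. In particular, for $d=q=2$, problem (P) is solvable for all data with a feasible admissible control if and only if $\alpha_3+\alpha_4>0$.

### 4.3 Nonexistence with constant data

The targets in Theorem 4.2 were adapted to a singular solution. Existence can also fail when the target is simply healthy tissue. The next result applies, for instance, to $\gamma=\frac m2\tanh\sigma$.

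**Theorem 4.3.** *Let $\gamma=\gamma(\sigma)$ be strictly increasing and convex on $(-\infty,0]$. Let $\varphi_0$ be constant, and suppose that*

$$\sigma_0=0,\qquad\phi^Q=\phi^\Omega=-1,\qquad\alpha_1+\alpha_2>0,\qquad\alpha_3=\alpha_4=\alpha_5=0 .$$

*Take $u_{\min}=-M$ and $u_{\max}=0$. Then $u=0$ is feasible, but (P) has no solution for any sufficiently large $M$.*

*Proof.* In this proof, constants do not depend on $M$. The control $u=0$ has a spatially constant regular solution with $\sigma=0$.

Let $u\in\mathcal U_{ad}$ be feasible. Testing (1.3) by $\sigma^+$ gives $\sigma\le0$. The function $z:=-\sigma_\Omega$ satisfies

$$z'=z+z^2+D-u_\Omega,\qquad D:=\frac1{|\Omega|}\|\sigma-\sigma_\Omega\|^2 .$$

In particular, $z'\ge z+z^2$. The function $z_*(t):=(e^{T-t}-1)^{-1}$ solves $z_*'=z_*+z_*^2$ and blows up at $T$. Since $z$ is bounded, comparison gives

$$z<z_*\quad\text{on }[0,T).\tag{4.3}$$

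Let $z_M'=z_M+z_M^2+M$ with $z_M(0)=0$, and let $t_M$ be the first time at which $z_M=z_*$. Put $A:=z_*(T/2)$. Since $z_M\ge Mt$, we have $t_M\le A/M\le T/2$ for large $M$, and $z_M\le A$ on $[0,t_M]$. We claim that, for large $M$,

$$z\le z_M\quad\text{on }[0,t_M].\tag{4.4}$$

By (3.8), the function $X(t):=\|\sigma\|_{L^\infty(Q_t)}$ is continuous and tends to $0$ as $t\to0$. By (2.6) and (3.5), it satisfies

$$X(t)\le A+c\,t^{1/2}(1+X(t))^2\quad\text{for }t\le t_M .$$

Hence $X(t_M)\le A+1$ for large $M$.

We apply Lemma 3.2 to $u$ and to the constant control $-M$, whose nutrient is $-z_M$. Put $B(t):=\int_0^t(M+u_\Omega)$. Since $0\le M+u\le M$ and $Mt_M\le A$, we get

$$D(t)\le c\|\sigma(t)+z_M(t)\|^2\le c\,t\int_0^t\|M+u\|^2\le cB(t)\quad\text{for }t\le t_M .$$

On the other hand,

$$(z_M-z)'=(1+z+z_M)(z_M-z)+(M+u_\Omega)-D,$$

and the coefficient $1+z+z_M$ lies in $[1,2A+2]$. As $B$ is nondecreasing, variation of constants gives $z_M(t)-z(t)\ge(1-ct_M)B(t)$. This proves (4.4) for large $M$.

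Let $\tilde z:=z_M$ on $[0,t_M]$ and $\tilde z:=z_*$ on $(t_M,T)$, and let

$$\tilde b'+m\tilde b=\gamma(-\tilde z),\qquad\tilde b(0)=\varphi_0 .$$

Then $\tilde b>-1$ on $[0,T]$. Jensen's inequality, (4.3) and (4.4) give

$$\varphi_\Omega'+m\varphi_\Omega\ge\gamma(-z)\ge\gamma(-\tilde z),$$

and the last inequality is strict after $t_M$. Thus $\varphi_\Omega\ge\tilde b$, with strict inequality on $(t_M,T]$. A second application of Jensen's inequality yields

$$\mathcal J(u)>\frac{|\Omega|}2\Big(\alpha_1\int_0^T(1+\tilde b)^2+\alpha_2(1+\tilde b(T))^2\Big).\tag{4.5}$$

Finally, consider the control that equals $-M$ before time $t_M-\varepsilon$ and $0$ afterwards. Its state is spatially constant. It is feasible because $z_M(t_M-\varepsilon)<z_*(t_M-\varepsilon)$, so that the blow-up time exceeds $T$. As $\varepsilon\searrow0$, its nutrient converges to $-\tilde z$ pointwise on $[0,T)$. Since $\gamma$ is bounded, its cost converges to the right-hand side of (4.5). The infimum is therefore not attained. ∎

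## References

[1] H. Amann and P. Quittner. Optimal control problems with final observation governed by explosive parabolic equations. *SIAM J. Control Optim.* **44** (2005), 1215–1238.

[2] P. Colli, G. Gilardi, A. Signori and J. Sprekels. Solvability and optimal control of a multi-species Cahn–Hilliard–Keller–Segel tumor growth model. arXiv:2407.18162.

[3] A. Friedman and B. McLeod. Blow-up of positive solutions of semilinear heat equations. *Indiana Univ. Math. J.* **34** (1985), 425–447.

[4] G. Gilardi, A. Signori and J. Sprekels. Nutrient control for a viscous Cahn–Hilliard–Keller–Segel model with logistic source describing tumor growth. arXiv:2309.09052. Our comments refer to the arXiv version.

[5] A. Giorgini, J. He and H. Wu. Global weak solutions to a Navier–Stokes–Cahn–Hilliard system with chemotaxis and mass transport: cross diffusion versus logistic degradation. arXiv:2412.05751.

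[6] F. Guillén-González, E. Mallea-Zepeda and M. A. Rodríguez-Bellido. A regularity criterion for a 3D chemo-repulsion system and its application to a bilinear optimal control problem. *SIAM J. Control Optim.* **58** (2020), 1457–1490.

[7] R. Lasarzik, E. Rocca and G. Schimperna. Weak solutions and weak-strong uniqueness for a Cahn–Hilliard type model with chemotaxis. arXiv:2604.18211.

[8] J.-L. Lions. *Contrôle des systèmes distribués singuliers.* Gauthier-Villars, Paris, 1983.

[9] A. Miranville and S. Zelik. Robust exponential attractors for Cahn–Hilliard type equations with singular potentials. *Math. Methods Appl. Sci.* **27** (2004), 545–582.

[10] P. Quittner and Ph. Souplet. *Superlinear Parabolic Problems*, 2nd ed. Birkhäuser, Cham, 2019.

[11] E. Rocca, G. Schimperna and A. Signori. On a Cahn–Hilliard–Keller–Segel model with generalized logistic source describing tumor growth. *J. Differential Equations* **343** (2023), 530–578.

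[12] G. Schimperna and A. Segatti. Global attractor for a Cahn–Hilliard-chemotaxis model with logistic degradation. arXiv:2511.11363.

[13] Ph. Souplet. A simplified approach to the refined blowup behavior for the nonlinear heat equation. *SIAM J. Math. Anal.* **51** (2019), 991–1013.
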